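# A Reward Barrier Blocks Semantic Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

Why does a listener that serves two speakers keep the meanings it started with? Jacob, Lewis and Andreas (2021) proved that, in a Lewis signaling game, sharing one executor between two tasks prevents semantic drift. Their proof integrates the learning dynamics and then treats the boundary of the parameter space case by case. We give a short proof that needs neither step. To reverse the meanings of its messages, the executor must pass through a policy that ignores them, and every such policy earns chance reward. Multitask training begins at chance and rises above it at once, so it can never reach such a policy. The same inequality shows that the executor becomes perfectly faithful in finite time. The argument also covers smooth neural instructors and executors that learn their two messages separately.

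## 1 Introduction

Agents that learn to cooperate through language are most useful when people can still understand them afterward. In a **latent language policy** (Andreas et al., 2018), an *instructor* issues a message and an *executor* acts on it. When both are trained on task reward, they may settle on a code in which *push red* makes the executor push blue. This failure is called **semantic drift**.

Jacob et al. (2021) proposed **multitask training** as a remedy: each task gets its own instructor, and all instructors address one executor. Their main theorem concerns a signaling game with two opposite tasks. If the instructors start out identical and the executor starts out more often right than wrong, gradient flow produces no drift, however poor the instructors are initially.

We derive this theorem from the fact that gradient ascent never lowers the reward:

- Section 3 states the theorem and explains the argument, which rests on one factorization of the multitask reward.
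- Section 4 applies the same argument to richer agents, for which no closed-form trajectory is available in general.

Complete proofs appear in Appendices A and B. They use no result from the papers we cite.

## 2 Background and Related Work

Drift has been countered in practice by visual grounding (Lee et al., 2019) and by iterated learning (Lu et al., 2020). The guarantee studied here is Proposition 2 of Jacob et al. (2021), and theirs is the only earlier proof of it that we know. They solve a three-dimensional linear system in exponentials and observe that all three parameters move monotonically. They then distinguish three cases, according to which face of the parameter cube is reached first. Singh et al. (2000) had used a similar combination of linear dynamics and boundary cases for games with two players and two actions. For replicator dynamics, basins of attraction have been studied through conserved quantities (Panageas and Piliouras, 2016; Hirota, 2026).

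Our proof borrows two known ideas. The first is to use expected payoff as a Lyapunov function for learning to signal (Argiento et al., 2009; Hu et al., 2011). The second is that a monotone trajectory that outperforms every degenerate solution can never become degenerate. This is the *deficiency margin* argument of Arora et al. (2019) for linear networks, where the margin is a hypothesis on the initialization. Our observation is that opposite tasks and identical instructors create such a margin automatically, as soon as training begins.

## 3 Multitask Communication with Scalar Agents: Lewis Signaling Games

We use the **signaling game** (Lewis, 1969) analyzed by Jacob et al. (2021). It has:

- two equally likely **observations** $o_1,o_2$;
- two **messages** $m_1,m_2$, where $m_i$ means *do $a_i$*;
- two **actions** $a_1,a_2$;
- a **reward** $R(o_i,a_j)$, equal to $1$ if $i=j$ and to $0$ otherwise.

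On seeing $o_i$, the instructor sends $m_i$ with probability $\theta_I$, and otherwise sends the other message. On receiving $m_i$, the executor performs $a_i$ with probability $\theta_E$, and otherwise performs the other action. The expected reward is

$$
V(\theta_I,\theta_E)=\theta_I\theta_E+(1-\theta_I)(1-\theta_E)=1-\theta_E+(2\theta_E-1)\,\theta_I. \tag{1}
$$

Training follows the **clipped gradient flow** of the original paper. Each parameter starts in $(0,1)$ and moves with velocity equal to the corresponding partial derivative of the objective. If it reaches $0$ or $1$, it is *frozen* there. A trajectory thus consists of finitely many smooth pieces, joined continuously, and dots will denote right derivatives. The original calculations multiply the objectives by positive constants, which changes only the unit of time.

**Semantic drift.** An executor that starts with $\theta_E>\frac12$ *drifts* if it ends with $\theta_E<\frac12$. With one task, a poor instructor is enough to cause this.

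**Proposition 1** (Jacob et al., 2021). *Under the flow of $V$, the parameter $\theta_E$ reaches $0$ if $\theta_I(0)+\theta_E(0)<1$, and reaches $1$ if $\theta_I(0)+\theta_E(0)>1$.*

Appendix A includes a short proof. The main theorem does not depend on it.

**Multitask signaling games.** Now let two instructors, with parameters $\theta_1$ and $\theta_2$, share the executor. The first is rewarded by $R$ and the second by the opposite reward $R'=1-R$. The objective is the total expected reward

$$
J=V(\theta_1,\theta_E)+1-V(\theta_2,\theta_E).
$$

By (1), it factors as

$$
J=1+xd,\qquad\text{where } x=2\theta_E-1,\quad d=\theta_1-\theta_2. \tag{2}
$$

Here $x$ measures the executor's faithfulness, and $d$ measures how far the instructors have specialized. The main theorem is the following.

**Proposition 2** (Jacob et al., 2021). *Let $\theta_E(0)>\frac12$ and $\theta_1(0)=\theta_2(0)$. Under the flow of $J$, the parameter $\theta_E$ never decreases, and it reaches $1$ in finite time. Hence there is no semantic drift, and the final executor does not depend on the instructors' common initial value.*

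The proof, in Appendix A, can be read off from (2). Identical instructors give $xd=0$, and training raises the reward, so $xd>0$ from then on. Therefore $x$ can never change sign. Since $x\le1$, the reward gained so far is also a lower bound on $d$, which drives the executor toward $1$.

A parameter-by-parameter analysis has to handle two claims that depend on each other: the instructors separate because the executor is faithful, and the executor stays faithful because the instructors separate. Both claims must then be revisited when a parameter freezes. The monotonicity of $J$ holds unconditionally, whichever parameters are frozen. This is why no explicit solution or boundary analysis is needed.

The argument also shows what goes wrong with one task. A single pair can start *below* chance, and can then cross $\theta_E=\frac12$ while its reward rises. Two identical instructors with opposite tasks always start exactly at chance.

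## 4 Multitask Communication with Richer Agents: Two-Message Games

Jacob et al. (2021) point out that their scalar agents treat the two messages as opposites by construction, and they leave richer agents to future work. For two messages, our proof does not need this restriction.

Keep two messages and two actions, but allow:

- any finite observation set, with any distribution $p$;
- any reward $R(o,a)\in[0,1]$, again paired with $R'=1-R$;
- any instructor model $I(m\mid o;\phi)$ that is twice continuously differentiable in an unclipped parameter $\phi\in\mathbb R^n$;
- an executor with two separate clipped parameters, where $u_i$ is the probability of performing $a_i$ on receiving $m_i$.

The instructors have parameters $\phi_1$ and $\phi_2$, and $J$ is again the sum of the two expected rewards.

**Proposition 3.** *Let $u_1(0),u_2(0)>\frac12$ and $\phi_1(0)=\phi_2(0)$. Under the flow of $J$, neither $u_1$ nor $u_2$ ever decreases. Unless the initialization is a critical point of $J$, both reach $1$ in finite time.*

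Appendix B checks that (2) still holds for suitable $x$ and $d$, after which the proof is the same.

## 5 Conclusions

In the two-message game, faithful and reversed executors are separated by policies that earn chance reward, and multitask training stays strictly above that level once it has begun. This fact yields the full theorem of Jacob et al. (2021) and extends it to richer agents. We make no claim about larger games. With three or more messages and actions, the executors that ignore their input no longer disconnect the policy space, so a further idea would be needed.

## A Scalar agents: details

**Single-task learning: Proof of Proposition 1.** Put $s=\theta_I+\theta_E-1$ and suppose $s(0)<0$. While neither parameter is frozen, $\dot\theta_I=2\theta_E-1$ and $\dot\theta_E=2\theta_I-1$, so $\dot s=2s$. Since $s$ is bounded, some parameter freezes at a finite time, with $s$ still negative. Neither parameter can then equal $1$, so one of them equals $0$. The other has velocity $-1$ until it too equals $0$.

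Replacing each parameter $\theta$ by $1-\theta$ preserves the flow and negates $s$, which gives the case $s(0)>0$. ∎

**Multitask learning: Proof of Proposition 2.** The velocity of each parameter is either its partial derivative or zero. The chain rule therefore gives

$$
\dot J=\dot\theta_1^{\,2}+\dot\theta_2^{\,2}+\dot\theta_E^{\,2}\ \ge\ 0. \tag{3}
$$

The inequality is strict at $t=0$, because $\dot\theta_1(0)=x(0)>0$. So the product $xd=J-1$, which starts at $0$, is nondecreasing and is positive for every $t>0$.

In particular, $x$ never vanishes. It is continuous and starts positive, so $0<x\le1$ throughout. Hence $d\ge xd>0$ for all $t>0$, and $d\ge\varepsilon:=x(1)d(1)>0$ for all $t\ge1$.

Until it freezes, $\theta_E$ has velocity $\partial J/\partial\theta_E=2d$. It therefore never decreases, and from time $1$ onward it rises at rate at least $2\varepsilon$ until it equals $1$. ∎

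*Remark on independence.* The original closed form also shows that the executor's whole path is independent of the instructors' initial value, up to the first freezing time (or forever, if clipping is omitted). This too follows from (2). During that period $(x,d)$ is the unique solution of $\dot x=4d$, $\dot d=2x$ starting from $(x(0),0)$, and the instructors' initial value does not appear in this problem.

*Remark on endpoints.* Like the original proof, ours takes the initial parameters in $(0,1)$. The excluded initializations do not drift either. If $\theta_E(0)=1$, the executor is frozen. If $\theta_1(0)=\theta_2(0)\in\{0,1\}$, then $d\equiv0$ and the executor never moves.

## B Richer agents: details

**Proof of Proposition 3.** Put $x=u_1+u_2-1$. Given an observation $o$ and an instructor $\phi$, the executor performs $a_1$ with probability $1-u_2+x\,I(m_1\mid o;\phi)$. The expected value of $R$ is therefore $b+xf(\phi)$, where $b$ does not depend on $\phi$ and

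$$
f(\phi)=\sum_o p(o)\,I(m_1\mid o;\phi)\,\bigl(R(o,a_1)-R(o,a_2)\bigr).
$$

The expected value of $R'$ is $1-b-xf(\phi)$. Adding the two tasks gives

$$
J=1+xd,\qquad d=f(\phi_1)-f(\phi_2).
$$

The gradient of $J$ is locally Lipschitz, so the flow exists locally and is unique. As in (3), $\dot J$ is the squared speed of the trajectory. Since $J(0)=1$ and $J\le2$, the Cauchy–Schwarz inequality bounds the distance traveled by time $t$ by $\sqrt t$. The flow thus exists for all time.

At a critical point nothing moves. Otherwise $\dot J(0)>0$, so $xd$ is nondecreasing and is positive for $t>0$. As before, $x(0)>0$ forces $0<x\le1$ throughout. Hence $d>0$ for $t>0$, and $d\ge x(1)d(1)>0$ for $t\ge1$. Each $u_i$ has velocity $\partial J/\partial u_i=d$ until it freezes, so it never decreases and reaches $1$ in finite time. ∎
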